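# Boundary Control Laws with Finitely Many Actuators for Higher-Dimensional Reaction-Diffusion PDEs: Actuator Count, Decay Rate and Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least overshoot with which a reaction-diffusion equation in dimension $d\ge2$ can be stabilized at a large rate $c$ by $m$ actuators on an arbitrary open part of the boundary. The domain $\Omega$ is either smooth, with a bounded reaction coefficient, or a polygon, with a constant one. First, we show that order $c^{(d-1)/2}$ actuators are necessary and sufficient for an overshoot $\exp(O(\sqrt c))$, which is the best possible order. Second, for $m=o(c^{(d-1)/2})$, we show that the logarithm of the least overshoot is asymptotic to $\kappa_d|\Omega|c^{d/2}/m$, provided that any $m+1$ eigenvalues below $c$ spread over a length at least $\exp(-o(\sqrt c))$. The constant is explicit, with $\kappa_2=\log(1+\sqrt2)/(2\pi)$. Finally, we verify this spectral condition on the square whenever the rate is attainable, and on every smooth domain for almost every coefficient in a family of arbitrarily small random perturbations. The upper bounds are attained by static feedback through a randomly drawn sequence of actuator shapes that does not depend on $c$ or $m$.

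## 1. Introduction

### 1.1 Finite-dimensional actuation of higher-dimensional PDEs

Backstepping [2] gives explicit boundary feedback laws for reaction-diffusion equations on balls [3], on squares and sectors [1], and on certain irregular domains [1, 4]. In these designs the input is a function on the boundary, whereas a physical controller has a finite number $m$ of actuators with fixed shapes.

Vazquez [1] examined this restriction on the square. His design requires a matrix of Fourier coefficients of the shapes to have full row rank, and so uses order $\sqrt c$ actuators for the decay rate $c$. He interprets this count as an intrinsic limitation, and points to a tradeoff between the number of actuators and performance.

The decay rate alone does not impose such a limitation. By Fattorini's criterion [5, 6], the rate $c$ is attainable as soon as $m$ is at least the largest multiplicity of an eigenvalue below $c$. On the square this number is $c^{o(1)}$, and when the spectrum is simple it is one (see also [7]). We show that the limitation lies in the overshoot, that is, the constant $M$ in the estimate $\|u(t)\|\le Me^{-ct}\|u(0)\|$.

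Bounds $M\le e^{C\sqrt c}$ are the basis of finite-time stabilization. They were obtained by backstepping in one dimension by Coron and Nguyen [8], and with interior control in any dimension by Xiang [9]. Later developments include linear-quadratic [10] and Fredholm [11] designs. The law in [9] uses one actuator for each eigenvalue below $c$, hence order $c^{d/2}$ actuators. To our knowledge, it has not been determined how many boundary actuators this bound requires on a general domain, or what the overshoot becomes with fewer.

Related results exist for finite-dimensional systems. For symmetric systems with $N$ states, lower bounds on the control energy that are exponential in $N/m$ are known [12, 13], and [14] studies optimal actuators as a function of their number. In the opposite direction, [15, 16] bound the conditioning of block Krylov matrices when the input matrix has independent Gaussian entries. Boundary actuators do not produce such input matrices. On a side of the square, for instance, the normal derivatives of the first $N$ eigenfunctions span only $O(\sqrt N)$ dimensions.

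### 1.2 Contribution and paper structure

Our main result, stated in Section 2, is the formula
$$
\log M_m(c)=\kappa_d|\Omega|\,\frac{c^{d/2}}{m}+\text{remainder}
$$
for the least overshoot with $m$ actuators. The bound on the remainder is uniform in $m$ and depends explicitly on the smallest spread of $m+1$ eigenvalues. It yields the threshold $c^{(d-1)/2}$ with no condition on the spectrum.

First, in Section 3, we prove the lower bound, which applies to all shapes and all control strategies.

Second, in Section 4, we reduce a fully actuated system to $m$ random inputs whose covariance may be singular. This is the central step. The projector onto the inputs that have no net effect is a bounded rational function of the actuator shapes, so its derivative is typically of polynomial size. That derivative tells the $m$ actuators how to imitate the missing ones.

Third, in Section 5, we construct the shapes and the feedback law and prove the upper bound.

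Finally, in Section 6, we estimate the eigenvalue spread for the square and for generic reaction coefficients. Section 7 gives conclusions.

## 2. Actuators, Decay Rate and Overshoot in Higher Dimension

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and connected, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Consider
$$
u_t=\Delta u+\lambda(x)u\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega\setminus\Gamma,\qquad
u=U(t,x)=\sum_{j=1}^mU_j(t)\phi_j(x)\ \text{ on }\Gamma,
\tag{2.1}
$$
with real shapes $\phi_j\in L^2(\Gamma)$. A diffusion coefficient $\epsilon$ is accounted for by replacing $c,\lambda$ with $c/\epsilon,\lambda/\epsilon$.

**Standing assumption.** Either $\partial\Omega$ is $C^\infty$ and $\lambda\in L^\infty(\Omega;\mathbb R)$, or $\Omega$ is a Lipschitz polygon in the plane and $\lambda$ is a real constant.

The second case includes the square and the piano-shaped domain of [1]. Throughout, $c$ is large, and $C$ denotes constants independent of $c$ and $m$.

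Let $A=-\Delta-\lambda$ with Dirichlet conditions. Denote its eigenvalues by $\mu_1\le\mu_2\le\cdots$ and its real orthonormal eigenfunctions by $e_k$, and put $\psi_k=-\partial_\nu e_k|_\Gamma$. The coefficients $u_k=\langle u,e_k\rangle$ satisfy
$$
\dot u_k=-\mu_ku_k+\sum_{j=1}^mW_{kj}U_j,\qquad W_{kj}=\langle\phi_j,\psi_k\rangle_{L^2(\Gamma)}.
\tag{2.2}
$$
We use three known facts.

*Weyl's law.* With $\omega_d$ the volume of the unit ball,
$$
N(\mu):=\#\{k:\mu_k<\mu\}=C_\Omega\,\mu^{d/2}+O(\mu^{(d-1)/2}),\qquad C_\Omega=\frac{\omega_d|\Omega|}{(2\pi)^d}.
\tag{2.3}
$$
See [17, 18] for smooth domains and [19] for polygons. The term $\lambda$ moves each eigenvalue by at most $\|\lambda\|_\infty$.

It follows that an interval of length $2$ contains $O(c^{(d-1)/2})$ of the eigenvalues below $c$. Also, if $F$ is unimodal on $[\min(\mu_1,0),c]$ and $0\le F\le C\log c$, integration by parts gives
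$$
\sum_{\mu_k<c}F(\mu_k)=C_\Omega\int_0^cF(\mu)\,d(\mu^{d/2})+O(c^{(d-1)/2}\log c).
\tag{2.4}
$$

*Observability.* For every nonempty open $\Gamma'\subset\partial\Omega$ there is $C$ such that
$$
\|e^{-TA}y\|^2\le e^{C/T}\int_0^T\|\partial_\nu e^{-tA}y\|_{L^2(\Gamma')}^2\,dt,\qquad 0<T\le1,\quad y\in D(A).
\tag{2.5}
$$
This follows, by extending the domain across $\Gamma'$ and by duality, from interior null controllability at cost $e^{C/T}$. The latter is proved in [20] for smooth domains and in [21, Theorems 1 and 3, Remark 2] for polygons.

*Traces.* Put $A_1=A+1+\|\lambda\|_\infty$. The Rellich inequality $\|\partial_\nu y\|^2_{L^2(\partial\Omega)}\le C\|A_1y\|\|A_1^{1/2}y\|$, applied on dyadic spectral intervals, gives the first of the estimates
$$
\|\partial_\nu y\|_{L^2(\partial\Omega)}\le C\|A_1^{7/8}y\|,\qquad
\|\chi\,\partial_\nu y\|_{H^{1/2}}\le C\|A_1y\|,\qquad y\in D(A).
\tag{2.6}
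$$
The second is local elliptic regularity, for a smooth cutoff $\chi$ supported in a smooth part of the boundary. By the first, (2.2) defines a solution $u\in C([0,\infty);L^2(\Omega))$ for all locally bounded inputs.

**Definition 1 (Least Overshoot).** The number $M_m(c)\in[1,\infty]$ is the infimum of all $M$ for which there are shapes $\phi_1,\dots,\phi_m$ with the following property. For every $u(0)\in L^2(\Omega)$, some locally bounded inputs give
$$
\|u(t)\|_{L^2(\Omega)}\le Me^{-ct}\|u(0)\|_{L^2(\Omega)}\qquad\text{for all }t\ge0.
\tag{2.7}
$$

The inputs may come from open-loop, nonlinear or dynamic controllers, and their size is not restricted.

The spread of $m+1$ consecutive eigenvalues is measured by
$$
\gamma_m(c)=\min\big(\{1\}\cup\{\mu_{k+m}-\mu_k:\ \mu_{k+m}<c\}\big).
$$
It vanishes exactly when some eigenvalue below $c$ has multiplicity greater than $m$. We also define
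$$
J_d(\sigma)=\frac d2\int_0^1\log\frac{\sigma+p}{|\sigma-p|}\,(1-p)^{d/2-1}\,dp,\qquad
\kappa_d=\frac{\omega_d}{(2\pi)^d}\max_{\sigma>0}J_d(\sigma).
$$
The function $J_d$ is positive and continuous, tends to zero at $0$, and decreases for $\sigma\ge1$. Its maximum is therefore attained at some $\sigma_*\in(0,1]$.

**Theorem 1 (Actuator-Overshoot Law).** Under the standing assumption there are $C,c_0$, depending only on $\Omega,\Gamma,\lambda$, such that the following hold for all $c\ge c_0$ and all $m\ge1$.

(i) If $\gamma_m(c)=0$, then $M_m(c)=\infty$. In all cases,
$$
\log M_m(c)\ge\max\left\{\frac{\sqrt c}{C},\ \ \kappa_d|\Omega|\frac{c^{d/2}}m-C\Big(1+\frac{c^{(d-1)/2}}m\Big)\log c\right\}.
\tag{2.8}
$$

(ii) If $\gamma_m(c)>0$, then
$$
\log M_m(c)\le\kappa_d|\Omega|\frac{c^{d/2}}m+C\sqrt c+C\Big(1+\frac{c^{(d-1)/2}}m\Big)\log\frac c{\gamma_m(c)}.
\tag{2.9}
$$
This bound is achieved by a static linear feedback acting through the first $m$ terms of one sequence of shapes, which is independent of $c$ and $m$.

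Parts (i) and (ii) are proved in Sections 3 and 5. We first record their consequences.

**Theorem 2 (Number of Actuators).** Under the standing assumption, as $c\to\infty$:

(a) There is $C_1$ such that $m\ge C_1c^{(d-1)/2}$ implies $M_m(c)\le e^{C_1\sqrt c}$.

(b) For any fixed $D>0$, the bound $M_m(c)\le e^{D\sqrt c}$ implies $m\ge(\kappa_d|\Omega|/D-o(1))\,c^{(d-1)/2}$.

(c) If $m=o(c^{(d-1)/2})$ and $\log(1/\gamma_m(c))=o(\sqrt c)$, then $\log M_m(c)\sim\kappa_d|\Omega|c^{d/2}/m$.

*Proof.* For $C_1$ large, (2.3) gives $\gamma_m(c)=1$ in case (a), and the right side of (2.9) is $O(\sqrt c)$. Solving (2.8) for $m$ gives (b). In case (c), every remainder in (2.8) and (2.9) is $o(c^{d/2}/m)$. ∎

## 3. Limitations of Finite-Dimensional Actuation

The main lower bound is a determinant version of the analytic constraints on feedback performance of [22]. Logarithmic potentials also appear in the control energy bounds of [13]. Here we must argue from the state alone, since Definition 1 does not bound the input.

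For positive numbers $p_1,\dots,p_N$ we write
$$
P=\operatorname{diag}(p_1,\dots,p_N),\qquad b(s)=\prod_{k=1}^N\frac{s-p_k}{s+p_k}.
\tag{3.1}
$$

*Proof of Theorem 1(i).* Fix shapes and a finite $M$ with the property in Definition 1.

*Step 1 (Close eigenvalues).* Suppose $\mu_{k+m}<c$. Choose a unit vector $u(0)=\sum_{i=0}^ma_ie_{k+i}$ such that $\sum_ia_i\psi_{k+i}$ is orthogonal to all $m$ shapes. By (2.2), $h(t)=\langle u(t),u(0)\rangle$ satisfies
$$
|\dot h+\mu_{k+m}h|\le(\mu_{k+m}-\mu_k)Me^{-ct}.
$$
The function $e^{\mu_{k+m}t}h(t)$ starts at $1$ and tends to $0$. Hence
$$
(\mu_{k+m}-\mu_k)\,M\ge c-\mu_{k+m}.
\tag{3.2}
$$
This excludes $\gamma_m(c)=0$, and shows that small spreads do force a large overshoot. The same argument shows that the rows of $W$ belonging to any one eigenvalue below $c$ are linearly independent.

*Step 2 (Distance to the boundary).* Fix a unit vector $u_0\in C_c^\infty(\Omega)$ and take $u(0)=u_0$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near its support, and let $y(t)=e^{-tA}u_0$. Testing (2.1) against $\chi\,y(T-t)$ gives
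$$
\langle u(T),u_0\rangle-\langle u_0,y(T)\rangle=\int_0^T\langle u(t),[\Delta,\chi]y(T-t)\rangle\,dt.
$$
Let $\varrho$ be the distance to the support of $u_0$, so that $\varrho\ge r_0>0$ on the support of $\nabla\chi$. For $\beta>0$, integration by parts yields
$$
\frac d{dt}\|e^{\beta\varrho}y\|^2+\|e^{\beta\varrho}\nabla y\|^2\le(4\beta^2+2\|\lambda\|_\infty)\|e^{\beta\varrho}y\|^2.
$$
With $\beta=r_0/(4T)$ and $T\le1$, it follows that $\int_0^T\|[\Delta,\chi]y\|^2dt\le Ce^{-r_0^2/(4T)}$. For small $T$ we have $\langle u_0,y(T)\rangle\ge1/2$, so
$$
\tfrac12\le M\big(e^{-cT}+Ce^{-r_0^2/(8T)}\big).
$$
Taking $T=c^{-1/2}$ gives $\log M\ge\sqrt c/C$.

*Step 3 (A determinant with prescribed zeros).* Put $\Lambda=c-1$, $N=N(\Lambda)$, and $p_k=\Lambda-\mu_k\in(0,2c]$ for $k\le N$. Let $\mathcal R\subset\mathbb C^N$ be the range of the $N\times m$ matrix $W$. Let the columns of $Y$ be an orthonormal basis of $\mathcal R$, and let $r\le m$ be their number.

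Take $u(0)$ in the span of $e_1,\dots,e_N$. The vector $v(t)=e^{\Lambda t}(u_k(t))_{k\le N}$ satisfies $\dot v-Pv\in\mathcal R$ and $|v(t)|\le Me^{-t}|v(0)|$. Its Laplace transform is analytic for $\operatorname{Re}s>-1$, and
$$
(s-P)\hat v(s)-v(0)\in\mathcal R,\qquad|\hat v(s)|\le2M|v(0)|\qquad(\operatorname{Re}s\ge0).
$$
The factor $2$ allows complex $v(0)$, whose real and imaginary parts are treated separately.

Let $z=\sigma_*\Lambda+i$. Use the columns of $V_0=(z-P)^{-1}Y$, which have norm at most one, as initial conditions. Collect the resulting transforms in a matrix $V(s)$. The columns of
$$
(s-P)\big[V_0-(s-z)V(s)\big]=Y-(s-z)\big[(s-P)V(s)-V_0\big]
\tag{3.3}
$$
lie in $\mathcal R$. Thus (3.3) equals $YS(s)$ for an analytic $r\times r$ matrix $S$, with
$$
S(z)=I,\qquad\|S(s)\|\le C\sqrt N\,M\,|s+c|^2\qquad(\operatorname{Re}s\ge0).
$$

The $k$th row of (3.3) vanishes at $s=p_k$. If a value $p$ occurs $n$ times among the $p_k$, the corresponding $n$ rows of $Y$ are independent by Step 1 and annihilate $S(p)$. So $\det S$ vanishes to order at least $n$ at $p$.

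Consequently $\det S(s)/\big(b(s)(s+c)^{2r}\big)$ is analytic and bounded in the right half-plane. Since $|b|=1$ on the imaginary axis, the maximum principle bounds it by $(C\sqrt NM)^r$. Evaluating at $z$ and using $r\le m$, we get
$$
\log M\ge\frac1m\log\frac1{|b(z)|}-C\log c.
\tag{3.4}
$$

*Step 4 (Summation over the spectrum).* The function $p\mapsto\log(|z+p|/|z-p|)$ is nonnegative, unimodal and $O(\log c)$ on $[0,2c]$. With $\sigma=\sigma_*\Lambda$, it is at least
$$
\log\frac{\sigma+p}{|\sigma-p|}-\frac12\log\Big(1+\frac1{(\sigma-p)^2}\Big).
$$
The subtracted term has integral $\pi$ over the real line, and the density in (2.4) is $O(c^{d/2-1})$. Therefore
$$
\log\frac1{|b(z)|}\ge C_\Omega\Lambda^{d/2}J_d(\sigma_*)-Cc^{(d-1)/2}\log c.
$$
Since $C_\Omega J_d(\sigma_*)=\kappa_d|\Omega|$, this and (3.4) prove (2.8). ∎

## 4. From Full Actuation to Finitely Many Inputs

This section is finite-dimensional. Let $P$ and $b$ be as in (3.1), with all $p_k\ge1$. For a real $N\times n$ matrix $W$ with columns $w_j$, define
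$$
L_Wf=\int_0^\infty e^{-Pt}Wf(t)\,dt,\qquad f\in L^2(\mathbb R_+;\mathbb C^n),\qquad G_W=L_WL_W^*.
$$
We identify $f$ isometrically with its Laplace transform in the Hardy space $H^2$ of the right half-plane. Then $L_Wf=\sum_jf_j(P)w_j$. When the Gramian $G_W$ is invertible, the cost of a state $v$ is the norm
$$
|v|_W=\min\{\|f\|:L_Wf=v\}=(v^*G_W^{-1}v)^{1/2}.
$$

The next theorem shows that the exponent $1/m$ in (3.4) is attained by random inputs drawn from any controllable family, up to factors depending on the cost for that family. The idea of differentiating a relation with respect to a generic parameter is borrowed from the proof of the Grauert-Mülich theorem on vector bundles [23]. No result from that theory is used.

**Theorem 3 (Reduction to $m$ Inputs).** Let $1\le m\le N$, $K\ge1$ and $0<\gamma\le1$. Suppose that every interval of length less than $\gamma$ contains at most $m$ of the $p_k$, counted with multiplicity. Let $B_1,\dots,B_m$ be real $N\times N$ matrices, possibly singular, with
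$$
\|B_j\|\le K,\qquad G_{B_j}\ge K^{-2}I.
$$
Let $W$ have columns $w_j=w_j^0+B_j\xi_j$, where the $w_j^0\in\mathbb R^N$ are fixed and the $\xi_j$ are independent standard Gaussian vectors. Put
$$
\delta=\frac{\gamma}{8NK^2},\qquad
Z=\sup\Big\{|b(z)|^{-1/m}:\ \operatorname{Re}z>0,\ \min_k|z-p_k|\ge\delta\Big\}.
$$
Then, with probability at least $1-3N^{-3}$, the matrix $G_W$ is invertible and
$$
\|G_W^{-1}\|^{1/2}\le2N^{17}K^2(1+\|W\|)\,Z.
\tag{4.1}
$$

*Proof.* The first two steps are probabilistic. The remaining three are deterministic.

*Step 1 (Clusters).* Order the $p_k$ and cut the list at every gap of length at least $2\delta$. Each resulting cluster $S$ has diameter at most $2(N-1)\delta<\gamma$, so $|S|\le m$.

Let $a$ be a real unit vector supported on $S$, and let $p$ be the least value in $S$. For $k\in S$ we have $|e^{-p_kt}-e^{-pt}|\le2N\delta\,te^{-t}$. Hence
$$
K^{-1}\le\|B_j^\top e^{-Pt}a\|_{L^2(\mathbb R_+)}\le\frac{|B_j^\top a|}{\sqrt2}+KN\delta\le\frac{|B_j^\top a|}{\sqrt2}+\frac1{8K},
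$$
and so $|B_j^\top a|\ge1/K$.

Let $W_S$ be the square submatrix of $W$ formed by the rows in $S$ and the first $|S|$ columns. Condition on all its columns but one, and choose a unit vector orthogonal to them. Its inner product with the remaining column is Gaussian with standard deviation at least $1/K$. That column therefore lies within distance $\tau$ of the span of the others with probability at most $K\tau$.

In particular, every $W_S$ is almost surely invertible, and then so is $G_W$ by the Hautus test. The matrices $W_S$ have $N$ columns in total, and the norms of the rows of $W_S^{-1}$ are the reciprocals of these distances. Taking $\tau=N^{-4}/K$, we obtain with probability at least $1-N^{-3}$
$$
\|W_S^{-1}\|\le KN^5\qquad\text{for every cluster }S.
\tag{4.2}
$$

*Step 2 (Derivative of the projector).* Let $Q=L_W^*G_W^{-1}L_W$ be the orthogonal projector onto $(\ker L_W)^\perp$. Its range lies in the fixed space $\operatorname{span}\{e^{-p_kt}\}\otimes\mathbb C^m$, whose dimension is at most $N^2$. Represent $Q$ in a real orthonormal basis of this space.

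Regard an entry of $Q$ as a function of one coordinate $\xi_{j\alpha}$ of $\xi_j$. For almost all values of the other coordinates, Cramer's rule shows that it is a rational function of degree at most $2N$. Its values lie in $[-1,1]$. Unless it is constant, it takes each value at most $2N$ times, so its total variation on $\mathbb R$ is at most $4N$.

The Gaussian density is less than $1/2$, so the derivative of the entry has expected absolute value at most $2N$. There are at most $N^4$ entries and $N^2$ coordinates. Writing $\partial_{j\alpha}=\partial/\partial\xi_{j\alpha}$, we get $\mathbb E\sum_{j,\alpha}\|\partial_{j\alpha}Q\|\le2N^7$. By Markov's inequality, with probability at least $1-2N^{-3}$,
$$
\sum_{j,\alpha}\|\partial_{j\alpha}Q\|\le N^{10}.
\tag{4.3}
$$

From now on we assume (4.2) and (4.3). Differentiate the identity $L_W=L_WQ$ and apply the result to $q\in\ker L_W$. Since $Qq=0$, this gives
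$$
q_j(P)B_j^\alpha=L_W(\partial_{j\alpha}Q)\,q,
\tag{4.4}
$$
where $B_j^\alpha$ is the $\alpha$th column of $B_j$. The left side is the effect of the signal $q_j$ through an actuator that is not available. The right side reproduces it with the available ones.

*Step 3 (Inputs with no net effect).* We construct a Blaschke-Potapov product. Let $W^{(k)}$ be the $k$th row of $W$. Set $\Theta_0=I_m$ and
$$
\Theta_k(s)=\Theta_{k-1}(s)\Big(I-\Pi_k+\frac{s-p_k}{s+p_k}\Pi_k\Big),
$$
where $\Pi_k$ is a rank-one orthogonal projector with $W^{(k)}\Theta_{k-1}(p_k)(I-\Pi_k)=0$. Then $\Theta_N$ is analytic and contractive in the right half-plane, $\det\Theta_N=b$, and $W^{(k)}\Theta_N(p_k)=0$ for all $k$.

Fix $z$ with $\operatorname{Re}z\ge1/2$ and $\min_k|z-p_k|\ge\delta$. We have $\|\Theta_N(z)\|\ge|b(z)|^{1/m}\ge1/Z$. Multiplying $\Theta_N$ by a suitable constant unit vector gives an analytic $\mathbb C^m$-valued function $\theta$ and an index $j$ with
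$$
|\theta(s)|\le1,\qquad W^{(k)}\theta(p_k)=0\ \text{ for all }k,\qquad|\theta_j(z)|\ge\frac1{\sqrt N\,Z}.
\tag{4.5}
$$

*Step 4 (Cost of the resolvent).* Since $G_{B_j}\ge K^{-2}I$, every $v\in\mathbb C^N$ can be written as $v=\sum_\alpha f_\alpha(P)B_j^\alpha$ with $\|f\|\le K|v|$. By (4.5), each $f_\alpha\theta$ belongs to $\ker L_W$ and has norm at most $K|v|$. Apply (4.4) to $q=f_\alpha\theta$, sum over $\alpha$, and use (4.3):
$$
|\theta_j(P)v|_W\le N^{10}K|v|.
\tag{4.6}
$$

Now take $v=(z-P)^{-1}Wy$ with $y\in\mathbb C^m$, so that $|v|\le\|W\||y|/\delta$. The function
$$
h(s)=\frac{\theta_j(z)-\theta_j(s)}{z-s}
$$
belongs to $H^2$ and has norm at most $2/\sqrt{2\operatorname{Re}z}\le2$. Moreover,
$$
\theta_j(z)v=\theta_j(P)v+L_W(hy).
$$
Using (4.5), (4.6) and $2\le1/\delta$, we conclude that
$$
|(z-P)^{-1}Wy|_W\le\delta^{-1}N^{21/2}K(1+\|W\|)Z\,|y|.
\tag{4.7}
$$

*Step 5 (Recovery of all states).* Surround a cluster $S$ by the boundary of the rectangle
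$$
\Big[\min_{k\in S}p_k-\delta,\ \max_{k\in S}p_k+\delta\Big]\times[-\delta,\delta].
$$
This contour has length at most $8N\delta$ and lies in $\operatorname{Re}z\ge1/2$. It stays at distance at least $\delta$ from every $p_k$. Let $E_S$ be the coordinate projector onto $S$. Cauchy's formula and (4.7) give
$$
|E_SWy|_W=\Big|\frac1{2\pi i}\oint(z-P)^{-1}Wy\,dz\Big|_W\le2N^{23/2}K(1+\|W\|)Z\,|y|.
$$
By (4.2), every $v\in\mathbb C^N$ equals $\sum_SE_SWy_S$ with $\sum_S|y_S|\le KN^{11/2}|v|$. The triangle inequality for $|\cdot|_W$ proves (4.1). ∎

## 5. Control Laws on General Domains

### 5.1 Actuator shapes

Parametrize a small smooth piece of $\Gamma$ by the cube $(-\pi,\pi)^{d-1}$, with surface measure $\rho(y)\,dy$. Choose a smooth cutoff $\chi$, compactly supported in the cube and equal to $1$ on a nonempty open set $\Gamma'$.

Let $(\tau_l)$ be the real orthonormal trigonometric basis of the cube, with frequency vectors $n_l$, and put
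$$
h_l=(1+|n_l|^2)^{-d/2}\,\chi\,\tau_l/\rho.
$$
Then $\sum_l\|h_l\|_\infty<\infty$. In terms of periodic Sobolev norms,
$$
\sum_l\langle h_l,g\rangle_{L^2(\Gamma)}^2=\|\chi g\|_{H^{-d}}^2.
\tag{5.1}
$$

Fix an amplitude $\eta>0$ and nominal shapes $\phi_j^0\in L^2(\Gamma)$ of norm at most one. The nominal shapes may be zero, and they may depend on $m$. With independent standard Gaussian variables $\zeta_{jl}$, define
$$
\phi_j=\phi_j^0+\eta\sum_l\zeta_{jl}h_l.
\tag{5.2}
$$
Almost surely, each series converges uniformly.

### 5.2 Feedback law

Suppose first that $c$ is an eigenvalue of $A$ and $m\le N:=N(c)$. Put $p_k=c+1-\mu_k\in[1,2c]$ for $k\le N$, and let $W$ be the $N\times m$ matrix in (2.2). We apply the classical Gramian feedback (see, e.g., [24]) to these modes:
$$
U_j(t)=-\int_\Omega\mathcal K_j(x)u(t,x)\,dx,\qquad
\mathcal K_j=\sum_{k=1}^N(W^\top G_W^{-1})_{jk}\,e_k.
\tag{5.3}
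$$
If $c$ is not an eigenvalue, we use the law designed for the next eigenvalue above $c$. If $m>N$, we use only the first $N$ actuators.

**Theorem 4 (Stability with Finitely Many Actuators).** Under the standing assumption, almost every realization of (5.2) has the following property. For all sufficiently large $c$ and all $m$ with $\gamma_m(c)>0$, the law (5.3) is well defined, and the closed loop satisfies (2.7) with $\log M$ bounded by the right side of (2.9). The constant $C$ depends also on $\eta$ and on the choices in Section 5.1. The least admissible $c$ may depend on the realization.

Taking $\phi_j^0=0$ and fixing one realization gives Theorem 1(ii).

*Proof.* Until the last step, $c$ is a large eigenvalue, $m\le N$, and $\gamma=\gamma_m(c)>0$.

*Step 1 (Controllability of the covariance).* The columns of $W$ are independent Gaussian vectors. By (5.1), they have a common covariance $B^2$, where $B$ is symmetric and
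$$
|Ba|=\eta\,\Big\|\chi\sum_ka_k\psi_k\Big\|_{H^{-d}}.
$$
By (2.6), $\|B\|\le Cc$.

For a unit vector $a\in\mathbb R^N$, let $g(t)=\chi\sum_ka_ke^{-p_kt}\psi_k$. Apply (2.5) with $T=c^{-1/2}$ and $y=\sum_ka_ke^{\mu_kT}e_k$. Then $\|e^{-TA}y\|=1$, and on $\Gamma'$ we have $\partial_\nu e^{-(T-t)A}y=-e^{(c+1)t}g(t)$. Together with (2.6), this gives
$$
\|g\|_{L^2(\mathbb R_+;L^2)}\ge e^{-C\sqrt c},\qquad\|g\|_{L^2(\mathbb R_+;H^{1/2})}\le Cc.
$$
The interpolation inequality
$$
\|g\|_{L^2(L^2)}^{2d+1}\le\|g\|_{L^2(H^{-d})}\,\|g\|_{L^2(H^{1/2})}^{2d}
$$
then yields $a^\top G_Ba=\eta^2\|g\|^2_{L^2(H^{-d})}\ge e^{-C\sqrt c}$. So Theorem 3 applies with $B_j=B$ and $K=e^{C\sqrt c}$.

Distinct eigenvalues $c$ give distinct values of $N$, and for each of them there are at most $N$ values of $m$. Since $\sum_N3N^{-2}<\infty$, the Borel-Cantelli lemma shows that, almost surely, (4.1) holds for all these pairs $(c,m)$ once $c$ is large.

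By the strong law of large numbers, we also have almost surely $\sum_{j\le m}\|\phi_j\|^2\le CN$ for all large $N$ and $m\le N$. Then (2.6) gives $\|W\|\le Cc\sqrt N$. Hence
$$
\log\|G_W^{-1}\|^{1/2}\le\log Z+C\sqrt c.
\tag{5.4}
$$

*Step 2 (Estimate of $Z$).* Let $\sigma=\operatorname{Re}z>0$ and $\min_k|z-p_k|\ge\delta$. For $p>0$,
$$
\frac{|z+p|}{|z-p|}\le\min\Big\{1+\frac{2p}{|z-p|},\ \frac{\sigma+p}{|\sigma-p|}\Big\}.
$$
We divide the terms of $\log(1/|b(z)|)$ into three groups.

1. At most $m$ indices have $|\sigma-p_k|<\gamma/2$. Each contributes at most $\log(1+4c/\delta)$.
2. At most $Cc^{(d-1)/2}$ indices have $\gamma/2\le|\sigma-p_k|\le1$. Each contributes at most $\log(1+8c/\gamma)$.
3. Every other index contributes at most $F(p_k)$, where $F(p)=\log\dfrac{\sigma+p}{\max(|\sigma-p|,1)}$.

On $[1,2c]$ the function $F$ is unimodal and takes values in $[0,\log(1+4c)]$, for every $\sigma$. By (2.4),
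$$
\sum_{k\le N}F(p_k)\le C_\Omega(c+1)^{d/2}J_d\Big(\frac\sigma{c+1}\Big)+Cc^{(d-1)/2}\log c.
$$
Since $\log(1/\delta)\le\log(1/\gamma)+C\sqrt c$, we obtain
$$
\log Z\le\kappa_d|\Omega|\frac{c^{d/2}}m+C\sqrt c+C\Big(1+\frac{c^{(d-1)/2}}m\Big)\log\frac c\gamma.
\tag{5.5}
$$

*Step 3 (Controlled modes).* Write $G=G_W$ and set
$$
v=e^{(c+1)t}(u_k)_{k\le N},\qquad f=e^{(c+1)t}(U_j)_{j\le m}.
$$
These modes obey the closed system $\dot v=Pv+Wf$, $f=-W^\top G^{-1}v$. The Lyapunov equation $PG+GP=WW^\top$ gives
$$
\frac d{dt}|v|_W^2=-|f|^2,\qquad\operatorname{tr}(W^\top G^{-1}W)=2\operatorname{tr}P.
$$
Also $\|G\|\le\|W\|^2$. Therefore
$$
|v(t)|+|f(t)|\le\big(\|W\|+\sqrt{2\operatorname{tr}P}\big)\,|v(0)|_W\le c^C\|G^{-1}\|^{1/2}\|u(0)\|.
\tag{5.6}
$$

*Step 4 (Uncontrolled modes).* The remaining modes are driven by the input just obtained, so the closed loop is well posed. By duality, (2.6) implies
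$$
\Big(\sum_{\mu_k\ge c}e^{-2(\mu_k-c)\tau}\langle g,\psi_k\rangle^2\Big)^{1/2}\le C(c+\tau^{-7/8})\|g\|_{L^2(\Gamma)},\qquad\tau>0.
$$
Duhamel's formula then gives
$$
e^{ct}\Big(\sum_{k>N}u_k(t)^2\Big)^{1/2}\le\|u(0)\|+C\sqrt N\int_0^t\big(c+(t-s)^{-7/8}\big)e^{-s}|f(s)|\,ds.
$$
Together with (5.6), this proves (2.7) with $M\le1+c^C\|G^{-1}\|^{1/2}$. The claimed bound follows from (5.4) and (5.5).

*Step 5 (Other rates and actuator counts).* For general $c$, let $c'$ be the least eigenvalue with $c'\ge c$. The eigenvalues below $c$ and below $c'$ are the same, so $\gamma_m(c')=\gamma_m(c)$. By (2.3), $(c')^{d/2}=c^{d/2}+O(c^{(d-1)/2})$. The bound for $c'$ thus gives the bound for $c$.

For $m>N$ we use the result for $N$ actuators. Since $\gamma_N(c)=1$, it gives $\log M=O(\sqrt c)$. ∎

Theorem 3 allows a different covariance for each input. For fixed $m$, we may therefore perturb each shape inside its own prescribed open patch of $\Gamma$, and the patches may be disjoint. The same proof gives (2.9), with $C$ depending on the patches.

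## 6. Square Domains and Generic Reaction Coefficients

### 6.1 Example: the square

For $d=2$ and $0<\sigma<1$,
$$
J_2(\sigma)=(1+\sigma)\log(1+\sigma)-(1-\sigma)\log(1-\sigma)-2\sigma\log\sigma,\qquad
J_2'(\sigma)=\log\frac{1-\sigma^2}{\sigma^2}.
$$
Hence $\sigma_*=1/\sqrt2$, $J_2(\sigma_*)=2\log(1+\sqrt2)$, and $\kappa_2=\log(1+\sqrt2)/(2\pi)$.

On the unit square with constant $\lambda$, the eigenvalues are $\pi^2(n_1^2+n_2^2)-\lambda$ with $n_1,n_2\ge1$. Let $r(c)$ be the largest multiplicity below $c$. The divisor bound gives $r(c)=c^{o(1)}$. Since $5^j$ has at least $j$ representations as $n_1^2+n_2^2$, we also have $r(c)\ge C^{-1}\log c$.

**Proposition 5 (Overshoot on the Square).** For the unit square with constant $\lambda$, any nonempty open $\Gamma$, and large $c$, we have $M_m(c)=\infty$ if $m<r(c)$. Uniformly in $m\ge r(c)$,
$$
\log M_m(c)=\frac{\log(1+\sqrt2)}{2\pi}\,\frac cm+O(\sqrt c).
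\tag{6.1}
$$

*Proof.* Distinct eigenvalues differ by at least $\pi^2$. So $\gamma_m(c)$ equals $0$ for $m<r(c)$ and $1$ otherwise. In the second case $(\log c)/m=O(1)$, and Theorem 1 gives (6.1). ∎

For example, $\lceil c^{1/4}\rceil$ actuators reach the rate $c$, with least overshoot $\exp((\kappa_2+o(1))c^{3/4})$. The count $\sqrt c$ of [1] is the order at which the overshoot becomes $\exp(O(\sqrt c))$.

The $m$ equal piecewise constant actuators of [1] are all orthogonal to $\sin(2m\pi y)$, so they cannot reach any rate above $\pi^2(4m^2+1)-\lambda$. Take them as the nominal shapes in (5.2). By Theorem 4, for any fixed $\eta>0$ the perturbed shapes almost surely attain (6.1).

### 6.2 Extension to generic reaction coefficients

Generic simplicity of the spectrum is classical [25], but Theorem 2(c) needs a quantitative form. Level spacing estimates for continuum random operators are proved in [26] at low energies. We give a direct argument, valid at all energies, for a perturbation containing all Fourier modes.

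Let $\Omega$ be smooth and compactly contained in a cube, which we identify with a torus. Let $(\tau_l)$ now be the real orthonormal trigonometric basis of this torus, with frequency vectors $n_l\in\mathbb Z^d$. Given a real $\lambda_0\in L^\infty(\Omega)$ and $\eta>0$, put
$$
\lambda=\lambda_0+\sum_lt_lf_l,\qquad f_l=\eta(1+|n_l|)^{-d-1}\tau_l,
\tag{6.2}
$$
with the $t_l$ independent and uniform on $[-1,1]$. Then $\|\lambda-\lambda_0\|_\infty\le\sum_l\|f_l\|_\infty\le C\eta$.

**Theorem 6 (Overshoot for Almost Every Coefficient).** For almost every coefficient (6.2) there is $C$ such that $\gamma_m(c)\ge C^{-1}c^{-3d}$ for all $m$ and all large $c$. Consequently, for every nonempty open $\Gamma$ and uniformly in $m\ge1$,
$$
\log M_m(c)=\kappa_d|\Omega|\frac{c^{d/2}}m\Big(1+O\Big(\frac{\log c}{\sqrt c}\Big)\Big)+O(\sqrt c).
$$

*Proof.* Fix $k$. Write $g=\mu_{k+1}-\mu_k$ and $S_j=\mu_1+\dots+\mu_j$, with $S_0=0$. With $\partial_l=\partial/\partial t_l$, define
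$$
X_l=(\partial_lg)^2+2g\,|\partial_l^2S_k|.
$$

*Step 1 (Upper bound on average).* Vary $t=t_l$ with the other coordinates fixed, and write $f=f_l$. By analytic perturbation theory [27, Chapter VII], the ordered eigenvalues are piecewise analytic in $t$. By the variational principle for sums of eigenvalues, $S_j$ is concave and $|S_j'|\le j\|f\|_\infty$. Thus $S_j'$ has total variation at most $2j\|f\|_\infty$.

Since $g=S_{k+1}-2S_k+S_{k-1}$, the variation of $g'$ is at most $8k\|f\|_\infty$. Also $|g'|\le2\|f\|_\infty$. For $\gamma>0$, integration by parts gives
$$
\int_{\{g\le\gamma\}}(g')^2\,dt=\int_{-1}^1(\min(g,\gamma))'\,g'\,dt\le(4+8k)\gamma\|f\|_\infty.
$$
Moreover, $\int_{\{g\le\gamma\}}2g|S_k''|\,dt\le4k\gamma\|f\|_\infty$. Averaging over the other coordinates and summing over $l$, we get
$$
\mathbb E\Big[\mathbf 1_{\{g\le\gamma\}}\sum_lX_l\Big]\le Ck\gamma.
\tag{6.3}
$$

*Step 2 (Pointwise lower bound).* For all but finitely many $t\in[-1,1]$, analytic eigenvalue branches that meet at $\mu_k$ or at $\mu_{k+1}$ coincide identically. At such $t$, the compression of multiplication by $f$ to each of these eigenspaces is scalar. Hence $\langle f,e_k^2-e_{k+1}^2\rangle=g'$, and $\langle f,e_ke_{k+1}\rangle=0$ if $g=0$. If $g>0$, second-order perturbation theory gives
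$$
-S_k''=2\sum_{i\le k<j}\frac{\langle fe_i,e_j\rangle^2}{\mu_j-\mu_i}\ge\frac{2\langle f,e_ke_{k+1}\rangle^2}{g}.
$$
Put $F=(e_k+ie_{k+1})^2$, extended by zero to the torus. In both cases we obtain, almost surely and for all $l$,
$$
X_l\ge\Big|\int f_lF\Big|^2.
$$

We have $\|F\|_{L^1}=2$ and, by (2.3), $\|\nabla F\|_{L^1}\le Ck^{1/d}$, uniformly in the $t_l$. Convolve $F$ at scale $1/L$ with a fixed Schwartz kernel of integral one and compactly supported Fourier transform. The result $F_L$ has frequencies $|n|\le CL$, and
$$
\|F-F_L\|_{L^1}\le CL^{-1}\|\nabla F\|_{L^1}\le1
$$
when $L$ is a sufficiently large multiple of $k^{1/d}$. Thus $\|F_L\|_{L^2}\ge1/C$. The Fourier coefficients of $F_L$ are bounded by a constant times those of $F$, so
$$
\sum_lX_l\ge C^{-1}L^{-2(d+1)}\ge C^{-1}k^{-3}.
\tag{6.4}
$$

*Step 3 (Conclusion).* By (6.3) and (6.4),
$$
\mathbb P(\mu_{k+1}-\mu_k\le\gamma)\le Ck^4\gamma.
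$$
So almost surely all eigenvalues are simple and, by the Borel-Cantelli lemma, $\mu_{k+1}-\mu_k\ge k^{-6}$ for all large $k$. Since $N(c)\le Cc^{d/2}$, we get $\gamma_m(c)\ge\gamma_1(c)\ge C^{-1}c^{-3d}$. Theorem 1 gives the stated formula. ∎

## 7. Conclusions

We have related the number of boundary actuators to the decay rate and the overshoot, for smooth domains with bounded reaction coefficients and for polygons with constant ones.

The first result needs no condition on the spectrum. Order $c^{(d-1)/2}$ actuators, on any open part of the boundary, are necessary and sufficient for the overshoot $\exp(O(\sqrt c))$. This gives a precise meaning to the square-root count of [1] and extends it to domains without symmetry in every dimension $d\ge2$.

The second result gives the cost of using fewer actuators. If any $m+1$ eigenvalues below $c$ spread over at least $\exp(-o(\sqrt c))$, the logarithm of the least overshoot is asymptotic to $\kappa_d|\Omega|c^{d/2}/m$. Only the volume of the domain enters this term. Random shapes attain it, so optimizing the shapes can improve only lower-order terms.

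Three questions are not settled here: the constant in the $\sqrt c$ term, an explicit deterministic choice of shapes, and whether identical patch actuators at generic positions obey the same law.
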